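# Optimized Regression Discontinuity Designs with Bounded Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** With two running variables, the optimized regression discontinuity estimator of Imbens and Wager assumes a bound on the whole Hessian of the baseline response. We study how far this assumption can be weakened, and how much is gained by strengthening it toward additivity. We assume a constant treatment effect, homoskedastic noise and a continuous positive design density on a square, and measure risk conditionally on the design. Suppose that only the mixed derivative is bounded, while the main effects have bounded variation and may jump at the cutoffs. With two cutoffs, the minimax linear mean-squared error is then of order $(n\log n)^{-2/3}$, and we find its exact constant. The same rate is attainable for every fixed Borel treatment region that depends on both variables; under a uniform design, no such region is asymptotically harder than two cutoffs. For smooth boundaries that are not everywhere parallel to the axes, the usual rate $n^{-4/5}$ survives, with arc length replaced by a Lorentzian length in the constant. Conversely, with two cutoffs, adding an interaction bound to the Hessian bound improves on $n^{-4/5}$ if and only if that bound is $o(n^{-1/5}\log n)$. Under Gaussian noise, our lower bounds hold for all estimators up to a factor of $0.8$.

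## 1 Introduction

Regression discontinuity designs attribute a jump in mean outcomes at an assignment boundary to the treatment, on the grounds that the untreated response would have been continuous there (Hahn, Todd and van der Klaauw, 2001). Many assignment rules involve two scores. In the study of Matsudaira (2008), for example, a student who fails either a math test or a reading test is sent to summer school.

Imbens and Wager (2019) analyze such designs by computing the minimax linear estimator over a smoothness class. They point out that with several running variables one must decide whether to impose additivity or to permit interactions. They choose the latter, and bound the operator norm of the Hessian. This single bound makes two different claims: that each score has a smooth effect on its own, and that the scores interact smoothly. The first claim fails if missing one cutoff has consequences other than the treatment under study.

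In this paper, we separate the two claims and determine what each contributes to the attainable accuracy. We begin with two cutoffs, and then turn to general regions.

### 1.1 Optimized Inference with Two Cutoffs

We observe independent pairs $(X_i,Y_i)$, $i=1,\dots,n$, where $X_i$ has a continuous, strictly positive density $p$ on $Q=[0,1]^2$. For a fixed Borel set $\mathcal A\subset Q$ with indicator $w$, we write $W_i=w(X_i)$ and assume that

$$Y_i=\mu(X_i)+\tau W_i+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid X_i]=0,\qquad \operatorname{Var}[\varepsilon_i\mid X_i]=\sigma^2>0. \tag{1}$$

Points of $Q$ are written $z=(x,y)$, and all rectangles have sides parallel to the axes. Given a convex, symmetric class $\mathcal F$ of baselines $\mu$, the optimized estimator $\hat\tau=\sum_i\hat\gamma_iY_i$ has worst-case conditional mean-squared error

$$R_n(\mathcal F)=\min_\gamma\Big\{\sigma^2\sum_{i=1}^n\gamma_i^2+\sup_{\mu\in\mathcal F}\Big(\sum_{i=1}^n\gamma_i\mu(X_i)\Big)^2:\ \sum_{i=1}^n\gamma_iW_i=1\Big\}. \tag{2}$$

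We write $R_n^*(\mathcal F)\le R_n(\mathcal F)$ for the conditional minimax risk over all estimators when the errors are Gaussian and $(\tau,\mu)\in\mathbb R\times\mathcal F$.

The weighted estimator of Imbens and Wager solves (2) for

$$\mathcal H(B)=\{\mu\in C^2(Q):\|\nabla^2\mu\|\le B\}.$$

We compare this with the class $\mathcal M(B,V)$ of functions

$$\mu(x,y)=\ell(x,y)+\alpha(x)+\beta(y)+\int_0^x\!\!\int_0^y\theta,\qquad |\theta|\le B,\quad \mathrm{TV}(\alpha)+\mathrm{TV}(\beta)\le V, \tag{3}$$

where $\ell$ is any affine function and TV denotes total variation. The constants $B,V\in(0,\infty)$ are fixed. We have $\mathcal H(B)\subset\mathcal M(B,B)$, but the main effects in (3) may jump anywhere. The value of $V$ will not enter any of our limits.

A *two-cutoff region* is $\{x\ge c_1,\ y\ge c_2\}$ or its complement, where $c$ is interior to $Q$. Under (3), a jump across either edge of this region could be a main effect, and so we must use the corner. For a rectangle $R=[x,x']\times[y,y']$, let

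$$\Delta_Rg=g(x',y')-g(x',y)-g(x,y')+g(x,y).$$

If $R$ surrounds $c$, then $\Delta_Rw=\pm1$, whereas $|\Delta_R\mu|\le B|R|$. A local difference in differences with bandwidths $h_1,h_2$ thus has bias of order $h_1h_2$ and variance of order $1/(nh_1h_2)$. This suggests a risk of order $n^{-2/3}$.

Optimized weights do better. Both orders above depend only on the area of the window, and there are on the order of $\log n$ windows of the right area whose shapes are so different that they barely overlap. Averaging over them reduces the variance without increasing the bias. Theorem 1 shows that the resulting rate $(n\log n)^{-2/3}$ is optimal, and gives the exact constant for $R_n$.

### 1.2 Optimized Inference with Generic Regions

A general region need not have a corner, or even a boundary of finite length. Nevertheless, Theorem 2 shows that the rate $(n\log n)^{-2/3}$ holds for every Borel region that depends on both coordinates. The proof is topological. For each of order $\log n$ window shapes, a winding number locates a window in which the baseline cannot imitate the treatment indicator.

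Smooth sloping boundaries are more informative. Theorem 3 shows that for them, passing from $\mathcal H(B)$ to $\mathcal M(B,V)$ costs only an explicit constant. When treatment is determined by the sum of the two scores, the root mean-squared error rises by a factor $2^{1/5}\approx1.15$.

Finally, Theorem 4 moves in the other direction. With two cutoffs, it gives the order of the risk along the whole path from the Hessian class to its additive subclass.

### 1.3 Related Work

The theory behind (2) is due to Donoho (1994). It was brought to regression discontinuity designs by Armstrong and Kolesár (2018) and Imbens and Wager (2019). It characterizes the optimal weights for a given sample, but does not evaluate their risk in terms of the shape of the region.

When the response is smooth in all directions, boundary averages are known to be estimable at univariate rates; see Chen and Gao (2025) and the review by Cattaneo, Titiunik and Yu (2025). Gao (2018) finds the exact constant for one running variable. The part of Theorem 3 that concerns $\mathcal H(B)$ is a direct extension of his calculation, which we include as a benchmark.

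The closest work on identification is that of Choi and Lee (2018). They allow each score to have its own "partial effect" at its cutoff, and propose a local difference in differences at the corner. The idea of using the corner in this way is theirs. Related strategies include differences in discontinuities (Grembi, Nannicini and Troiano, 2016) and bounded departures from parallel trends (Rambachan and Roth, 2023). To our knowledge, the optimal rate at a corner, the logarithmic gain over localization, and the results for general regions under (3) are new. When the target is the whole regression function, constraints on mixed derivatives instead lead to logarithmic losses (Fang, Guntuboyina and Sen, 2021).

Our proof of Theorem 2 borrows three ideas. Collecting one contribution per shape of rectangle goes back to Roth (1954). Logarithmic lower bounds forced by a winding number are familiar from Ginzburg–Landau theory (Sandier, 1998; Jerrard, 1999). The principle that a nearly additive binary function nearly depends on one variable is that of Friedgut, Kalai and Naor (2002). We do not use the theorems of these papers.

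## 2 Formal Considerations

Model (1) and the conditions on $p$ are in force throughout this section. All proofs are in the appendix.

### 2.1 Corners, and a Bound for Every Region

We say that $\mathcal A$ *depends on both coordinates* if $w$ is not almost everywhere equal to a function of $x$ alone or of $y$ alone. Because $w$ is binary, this is equivalent to $w$ not being almost everywhere additive.

Let $\mathcal C$ be the set of interior points $c$ of $Q$ such that $w$ is not almost everywhere additive on any open rectangle containing $c$. This is the support of the distribution $\partial_x\partial_yw$, and so it is nonempty exactly when $\mathcal A$ depends on both coordinates. If $\mathcal C$ is finite, then

$$w(x,y)=\sum_{c\in\mathcal C}\frac{q_c}{4}\operatorname{sgn}(x-c_1)\operatorname{sgn}(y-c_2)+\alpha_0(x)+\beta_0(y)\quad\text{a.e.}, \tag{4}$$

with $q_c\in\{\pm1,\pm2\}$; see Section 5.2. An ordinary corner has $|q_c|=1$, and a checkerboard crossing has $|q_c|=2$. We define

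$$N(\mathcal A)=\sum_{c\in\mathcal C}p(c)\,|q_c|^3,$$

and set $N(\mathcal A)=\infty$ if $\mathcal C$ is infinite.

We also need one absolute constant,

$$\kappa=\inf_{|k|\le1}\int_0^\infty f_k(u)^2\,du,\qquad f_k(u)=1-\int_0^uk(v)\log(u/v)\,dv. \tag{5}$$

Lemma 8 shows that $1/3\le\kappa<0.336$. Finally, let

$$r_n(N)=\frac13\left(\frac{96\,B\sigma^2}{\kappa\,N\,n\log n}\right)^{2/3}.$$

**Theorem 1.** *Suppose that $\mathcal A$ is a finite union of rectangles and depends on both coordinates. Then*

$$\frac{R_n(\mathcal M(B,V))}{r_n(N(\mathcal A))}\to_p1,\qquad \frac{R_n^*(\mathcal M(B,V))}{r_n(N(\mathcal A))}\ge0.8-o_p(1).$$

The upper bound requires no regularity of the region.

**Theorem 2.** *Let $\mathcal A$ be any Borel set that depends on both coordinates. If $N(\mathcal A)<\infty$, then*

$$R_n(\mathcal M(B,V))\le(1+o_p(1))\,r_n(N(\mathcal A)).$$

*If $N(\mathcal A)=\infty$, then $R_n(\mathcal M(B,V))=o_p((n\log n)^{-2/3})$.*

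Under a uniform design, every such region has $N(\mathcal A)\ge1$, and two-cutoff regions have $N(\mathcal A)=1$. Thus $r_n(1)$ is the sharp asymptotic bound on $R_n$ over all of these regions, and the summer school rule attains it.

### 2.2 Smooth Boundaries

Now let $\mathcal A=\{z\in Q:\psi(z)\ge0\}$, where $\psi\in C^\infty(\mathbb R^2)$. Assume that $\nabla\psi\ne0$ on $\Gamma=Q\cap\{\psi=0\}$, and that $\Gamma\cap\partial Q$ is finite. With $\nu$ the unit normal to $\Gamma$, set

$$L=\int_\Gamma p\,ds,\qquad L_\times=\int_\Gamma p\,|\nu_1\nu_2|^{1/2}\,ds.$$

The second integral measures length in the Lorentzian metric $dx\,dy$, in which horizontal and vertical segments have length zero.

The relevant constant here is

$$\kappa_1=\inf\Big\{\int_{\mathbb R}\big(\mathbf 1\{v\ge0\}-G(v)\big)^2\,dv:\ |G''|\le1\Big\}. \tag{6}$$

Gao (2018, Theorems 3 and 4) shows that $\kappa_1=2^{-3/2}I^*$ with $I^*\approx0.26672$, and that the optimal $G$ agrees with the indicator outside a bounded interval. Let

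$$\bar r_n(L)=\frac15\left(\frac{4\sigma^2\sqrt B}{\kappa_1\,L\,n}\right)^{4/5}.$$

**Theorem 3.** *Suppose that $\mathcal A$ is as above and $L_\times>0$. Then*

$$\frac{R_n(\mathcal H(B))}{\bar r_n(L)}\to_p1,\qquad \frac{R_n(\mathcal M(B,V))}{\bar r_n(L_\times)}\to_p1.$$

*With $R_n^*$ in place of $R_n$, both ratios are at least $0.8-o_p(1)$.*

Dropping all of the Hessian bound except its off-diagonal entry therefore multiplies $R_n$ by $(L/L_\times)^{4/5}$ in the limit. For a cutoff on $x+y$, this factor is $2^{2/5}$.

### 2.3 How Much Additivity Is Needed to Improve the Rate?

We next keep the Hessian bound and add the knowledge that interactions are small. For any sequence $0\le b_n\le B$, let

$$\mathcal H_n=\{\mu\in\mathcal H(B):|\partial_x\partial_y\mu|\le b_n\}.$$

**Theorem 4.** *Let $\mathcal A$ be a two-cutoff region. With probability tending to one, $R_n(\mathcal H_n)$ and $R_n^*(\mathcal H_n)$ both lie within constant factors of*

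$$\frac1n+\min\left\{n^{-4/5},\ \left(\frac{b_n}{n\log(2+nb_n^2)}\right)^{2/3}\right\}.$$

*The constants depend only on $B$, $\sigma$, $p$ and $c$. In particular, these risks are $o_p(n^{-4/5})$ if and only if $b_n=o(n^{-1/5}\log n)$.*

Exact additivity gives the parametric rate. However, the estimator of Imbens and Wager remains rate-optimal even when interactions are known to be as small as $n^{-1/5}\log n$.

## 3 Two-Cutoff Designs in Practice

The gain in Theorem 1 comes from a hyperbolic cross, whose arms follow the two cutoff lines. A small rectangular window cuts off these arms, and no choice of estimator repairs the loss.

**Proposition 5.** *Assume (1) with Gaussian errors and a two-cutoff region, and fix $0<a<1/3$. Suppose that an estimator uses only outcomes from a nonrandom rectangle that contains $c$ and has area at most $n^{-a}$. Then its worst-case conditional risk over $\mathcal M(B,V)$ is at least*

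$$(0.8-o_p(1))\,(1-3a)^{-2/3}\,r_n(p(c)).$$

In particular, any estimator confined to a window of area $n^{-1/3+o(1)}$ has asymptotic efficiency zero. This is the area suggested by the usual balance of bias and variance.

Test scores are often discrete. On a grid, the bound $V$ can be removed, and nearly optimal weights have a closed form. Let $\mathcal G_M$ be the class of functions

$$\alpha(x)+\beta(y)+\int_0^x\!\!\int_0^y\theta,\qquad|\theta|\le M,$$

where $\alpha$ and $\beta$ are arbitrary bounded Borel functions.

**Proposition 6.** *In (1), let the $X_i$ instead be the $n=(m+1)^2$ points of $\{0,1/m,\dots,1\}^2$. Then Theorem 1 holds with $\mathcal G_B$ in place of $\mathcal M(B,V)$ and with $p=1$.*

*Suppose further that $m$ is odd and $\mathcal A$ is a two-cutoff region with $c=(1/2,1/2)$. Measuring $(x,y)$ from $c$, the weights*

$$\gamma(x,y)\propto\operatorname{sgn}(xy)\Big(1-\frac{|xy|}{h}\Big)_+,\qquad h=\Big(\frac{9\sigma^2}{2B^2n\log n}\Big)^{1/3}, \tag{7}$$

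*normalized so that $\sum_i\gamma_iW_i=1$, have worst-case risk at most $(1.006+o(1))\,R_n(\mathcal G_B)$.*

The weights (7) apply a triangular kernel to the product of the two distances from the cutoffs.

## 4 Discussion

With two running variables and a constant effect, the optimized estimator does not need a continuous baseline. A bound on the interaction and on the variation of the main effects suffices whenever the region depends on both variables. We close with three limitations.

**Heterogeneous effects.** If $\tau$ varies, then (2) bounds the error for the estimand $\sum_i\hat\gamma_iW_i\tau(X_i)$, as in Imbens and Wager (2019). This need not be a convex average. Under the summer school rule, (7) gives the three treated quadrants total weights $1$, $1$ and $-1$. The constant-effect assumption therefore matters for interpretation.

**Finite samples.** Our limits are for a fixed region. The constant in Theorem 1 is approached slowly, because the leading term exceeds the next one only by a logarithm. In applications one should solve (2) for the observed design. We also do not close the factor $0.8$ between linear and arbitrary estimators.

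**More running variables.** Our passage from the sample to the population uses an entropy bound in two dimensions. We leave higher dimensions open.

## References

Armstrong, T. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86.

Cattaneo, M., Titiunik, R. and Yu, R. (2025). Boundary discontinuity designs: Theory and practice. arXiv:2511.06474.

Chen, X. and Gao, W. (2025). Semiparametric learning of integral functionals on submanifolds. Preprint.

Choi, J. and Lee, M. (2018). Regression discontinuity with multiple running variables allowing partial effects. *Political Analysis* 26.

Donoho, D. (1994). Statistical estimation and optimal recovery. *Annals of Statistics* 22.

Donoho, D., Liu, R. and MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *Annals of Statistics* 18.

Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Annals of Statistics* 49.

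Friedgut, E., Kalai, G. and Naor, A. (2002). Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics* 29.

Gao, W. (2018). Minimax linear estimation at a boundary point. *Journal of Multivariate Analysis* 165. Theorem numbers refer to arXiv:1710.06809.

Grembi, V., Nannicini, T. and Troiano, U. (2016). Do fiscal rules matter? *American Economic Journal: Applied Economics* 8.

Hahn, J., Todd, P. and van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* 69.

Imbens, G. and Wager, S. (2019). Optimized regression discontinuity designs. *Review of Economics and Statistics* 101. arXiv:1705.01677.

Jerrard, R. (1999). Lower bounds for generalized Ginzburg–Landau functionals. *SIAM Journal on Mathematical Analysis* 30.

Matsudaira, J. (2008). Mandatory summer school and student achievement. *Journal of Econometrics* 142.

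Rambachan, A. and Roth, J. (2023). A more credible approach to parallel trends. *Review of Economic Studies* 90.

Roth, K. F. (1954). On irregularities of distribution. *Mathematika* 1.

Sandier, E. (1998). Lower bounds for the energy of unit vector fields and applications. *Journal of Functional Analysis* 152.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

## 5 Appendix: Proofs

### 5.1 Reduction to an Approximation Problem

Write

$$S_n(g)=\sum_{i=1}^n(W_i-g(X_i))^2,\qquad \rho_T(g)=\int_Q\min\{(w-g)^2,T^2\}\,p,\qquad\rho=\rho_\infty.$$

Note that $t\mathcal M(B,V)\subset\mathcal G_{Bt}$, and that $|\Delta_Rg|\le M|R|$ for $g\in\mathcal G_M$.

For convex, symmetric $\mathcal F$, we use the standard dual form of (2):

$$1/R_n(\mathcal F)=\inf\{t^2+S_n(g)/\sigma^2:\ t>0,\ g\in t\mathcal F\}. \tag{8}$$

Indeed, the square root of the right side is a seminorm of the vector $(W_i)$. By Cauchy–Schwarz, the objective in (2) is the square of the dual norm. The Hahn–Banach theorem then gives (8).

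**Lemma 7.** *Let $\mathcal F_n\subset\mathcal M(B,V)$ be convex and symmetric, and let $j_n\ge n^{3/5}$ be deterministic.*

*(a) Suppose that, for a fixed $T<\infty$ and all large $n$, we have $t^2+n\rho_T(g)/\sigma^2\ge j_n$ whenever $t>0$ and $g\in t\mathcal F_n$. Then $R_n(\mathcal F_n)\le(1+o_p(1))/j_n$.*

*(b) Suppose that there are deterministic, uniformly bounded $g_n\in t_n\mathcal F_n$ with $t_n^2+n\rho(g_n)/\sigma^2\le j_n$. Then $R_n(\mathcal F_n)\ge(1-o_p(1))/j_n$ and $R_n^*(\mathcal F_n)\ge(0.8-o_p(1))/j_n$.*

*Proof.* (a) Fix $\eta\in(0,1)$. In (8), only $t\le\sqrt{j_n}$ needs attention. It therefore suffices to show that, with probability tending to one,

$$S_n(g)\ge(1-\eta)^2n\rho_T(g)-2\eta j_n\quad\text{for all }g\in\sqrt{j_n}\,\mathcal M(B,V). \tag{9}$$

We may restrict to $g$ with $S_n(g)\le nT^2$. Taking $\alpha(0)=\beta(0)=0$ in (3), the non-affine part of $g$ is bounded by $(B+V)\sqrt{j_n}$. The empirical Gram matrix of $(1,X_i)$ converges to a nonsingular limit. Hence, with probability tending to one, the affine part of every such $g$ has coefficients at most $C\sqrt{j_n}$.

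The functions obeying these bounds can be covered by $\exp\{C\epsilon^{-1}\log^3(1/\epsilon)\}$ brackets of $L_2(p)$-width $\epsilon\sqrt{j_n}$. To see this, divide by $\sqrt{j_n}$ and treat the three parts separately.

- The affine part has three bounded parameters.
- Each main effect is a difference of bounded monotone functions. Monotone functions with values in $[0,1]$ have $L_2$ bracketing entropy $O(1/\epsilon)$ under any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5).
- Expand $\theta$ in the tensor Haar basis, normalized in the supremum norm, so that all coefficients are at most $B$. Level $(i,j)$ has at most $2^{i+j}$ functions, whose double integrals have disjoint supports and height $2^{-i-j}$. Discard the levels with $i+j>J$, and round the remaining $O(J2^J)$ coefficients to multiples of $2^{-J}$. This approximates $\int_0^x\int_0^y\theta$ uniformly to within $O(J2^{-J})$, using $\exp\{O(J^22^J)\}$ functions.

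Take $\epsilon=\eta/\sqrt n$. For a bracket $[g_-,g_+]$, set

$$F(z)=\min\{\operatorname{dist}(w(z),[g_-(z),g_+(z)]),\,T\}.$$

Every $g$ in the bracket satisfies $F\le|w-g|$ and $\|F\|_{L_2(p)}\ge\rho_T(g)^{1/2}-\epsilon\sqrt{j_n}$. The latter implies that

$$n\,\mathbb EF^2\ge(1-\eta)n\rho_T(g)-\eta j_n.$$

Since $F^2\le T^2$, the choice $\lambda=2\eta/T^2$ gives $\mathbb Ee^{-\lambda F^2}\le e^{-\lambda(1-\eta)\mathbb EF^2}$. Therefore

$$\mathbb P\Big[\sum_iF(X_i)^2\le(1-\eta)n\,\mathbb EF^2-\eta j_n\Big]\le e^{-2\eta^2j_n/T^2}.$$

A union bound proves (9), because $\sqrt n\log^3n=o(j_n)$.

(b) Since $g_n$ is bounded, $\operatorname{Var}S_n(g_n)=O(j_n)$. For any $\eta>0$, Chebyshev's inequality shows that the event

$$S_n(g_n)\le\bar S:=\sigma^2\{(1+\eta)j_n-t_n^2\}$$

has probability tending to one. The bound on $R_n$ follows from (8).

For $R_n^*$, consider the submodel $\mu=-\tau g_n$ with $|\tau|\le1/t_n$. Given the design, it is equivalent to one observation from $\mathcal N(\tau,\sigma^2/S_n(g_n))$. The minimax risk for a normal mean bounded by $1/t$, with variance $s^2$, is at least $0.8/(t^2+s^{-2})$ (Donoho, Liu and MacGibbon, 1990). On the event above, this is at least $0.8/\{(1+\eta)j_n\}$. ∎

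### 5.2 Proof of Theorem 1

We first justify (4). If $\mathcal C$ is finite, then near each $c\in\mathcal C$ the distribution $\partial_x\partial_yw$ is a finite combination of derivatives of the point mass $\delta_c$. Its value on a test function $\varphi((z-c)/\epsilon)$ is at most $\|\partial_x\partial_y\varphi\|_1$ in absolute value for every small $\epsilon$. Thus no derivatives of positive order occur, and $\partial_x\partial_yw=\sum_cq_c\delta_c$. This gives (4). Moreover, $q_c=\Delta_Rw$ for almost every small rectangle centered at $c$, and so $q_c\in\{\pm1,\pm2\}$.

The functions in (5) arise through the identity

$$f_k(xy)=1-\int_0^x\!\!\int_0^yk(x'y')\,dy'\,dx',\qquad x,y\ge0. \tag{10}$$

**Lemma 8.** *We have $1/3\le\kappa<0.336$. The infimum in (5) is unchanged if $f_k$ must have bounded support. Moreover, $\kappa(U):=\inf_{|k|\le1}\int_0^Uf_k^2$ tends to $\kappa$ as $U\to\infty$.*

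*Proof.* Since $uf_k'(u)=-\int_0^uk$, we have $|f_k'|\le1$, and so $\kappa\ge\int_0^1(1-u)^2du=1/3$.

For the upper bound, let $u_0=1/\log4$. Take $k=1$ on $[0,u_0]$, $k=-1$ on $(u_0,2u_0]$, and $k=0$ afterwards. Then $f_k$ vanishes beyond $2u_0$, and

$$\int f_k^2=\frac{1-(1-u_0)^3}{3}+8u_0^3\int_{1/2}^1(v-1-\log v)^2\,dv=0.3355\ldots$$

Next, let $f=f_k\in L_2$. Then $f$ is bounded and $|f''(u)|\le2/u$. A Taylor expansion over $[u,u+\sqrt u]$ gives $f'(u)=O(u^{-1/2})$. Multiply $f$ by a smooth cutoff $\chi(u/U)$, where $0\le\chi\le1$ and $\chi=1$ near zero. The product $\tilde f$ satisfies $|(u\tilde f')'|\le\lambda$, with $\lambda=1+O(U^{-1/2})$. Hence $\tilde f(\cdot/\lambda)$ is admissible in (5), has bounded support, and has squared norm at most $\lambda\int f^2$.

The last claim follows from Fatou's lemma, since $\{|k|\le1\}$ is weak-* compact and weak-* convergence of $k$ implies pointwise convergence of $f_k$. ∎

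**Lemma 9.** *Suppose that $\mathcal A$ is Borel and $0<N(\mathcal A)<\infty$. For every $D<\kappa N(\mathcal A)/16$ there is a $T<\infty$ such that, for all large $M$,*

$$\rho_T(g)\ge D\,\frac{\log M}{M}\quad\text{for all }g\in\mathcal G_M. \tag{11}$$

*Proof.* Choose $\delta>0$ so that the squares $Q_c=c+[-\delta,\delta]^2$ are disjoint and lie in $Q$. Fix $U$, and set $T=2(1+U)$ and $e=w-g$.

Fix $c\in\mathcal C$, and write $q=q_c$ and $\lambda^2=4M/|q|$. For almost all $(x,y)\in[0,\delta]^2$, the rectangle $R=c+[-x,x]\times[-y,y]$ satisfies

$$\Delta_Re=q-\int_R\theta=q\,F(\lambda x,\lambda y),\qquad\text{where }F(x,y)=1-\int_0^x\!\!\int_0^yK$$

for some function $K$ with $|K|\le1$.

If $\lambda^2xy\le U$, then $|\Delta_Re|\le T$. In that case the sum of $\min(e^2,T^2)$ over the four vertices of $R$ is at least $(\Delta_Re)^2/4$. This is immediate if some vertex is truncated, and follows from Cauchy–Schwarz otherwise. Integrating gives

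$$\int_{Q_c}\min(e^2,T^2)\ge\frac{|q|^3}{16M}\int_{[0,\lambda\delta]^2\cap\{xy\le U\}}F^2. \tag{12}$$

We now average over shapes. The substitution $(x,y)=(\exp(s),u\exp(-s))$ has Jacobian one. The domain in (12) contains all points with $0\le u\le U$ and

$$s\in I=[\log(U/(\lambda\delta)),\ \log(\lambda\delta)],\qquad|I|=\log M+O(1).$$

In these coordinates,

$$F=1-\int_0^1\!\!\int_0^uK\big(x'\exp(s),\,y'\exp(-s)\big)\,dy'\,dx'.$$

For $v\le U$, define $k(v)=|I|^{-1}\int_IK(\exp(s),v\exp(-s))\,ds$, so that $|k|\le1$. Shifting $s$ by $\log x'$ shows that the average of the integrand above over $s\in I$ is within $2|\log x'|/|I|$ of $k(x'y')$. By (10), the average of $F$ over $s\in I$ is then within $2U/|I|$ of $f_k(u)$.

By Jensen's inequality, the integral on the right of (12) is at least

$$|I|\,\big(\kappa(U)^{1/2}-2U^{3/2}/|I|\big)_+^2=(\kappa(U)-o(1))\log M,$$

uniformly in $g$. Multiply (12) by $\min_{Q_c}p$ and sum over $c$. Taking $\delta$ small and $U$ large proves the lemma. ∎

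**Upper bound on the risk.** Suppose that (11) holds for some $D>0$, and let $g\in t\mathcal M(B,V)$. If $t\le n^{1/3}$, then (11) with $M=Bn^{1/3}$ gives $n\rho_T(g)\gtrsim n^{2/3}\log n$, which is of larger order than $(n\log n)^{2/3}$. If $t>n^{1/3}$, then (11) with $M=Bt$ gives

$$t^2+\frac{n\rho_T(g)}{\sigma^2}\ge t^2+(1-o(1))\frac{Dn\log n}{3B\sigma^2t}\ge(3-o(1))\Big(\frac{Dn\log n}{6B\sigma^2}\Big)^{2/3}. \tag{13}$$

At $D=\kappa N/16$, the right side is $(1-o(1))/r_n(N)$. Lemmas 7(a) and 9 now give the upper bound for every Borel region with $0<N(\mathcal A)<\infty$.

**Lower bound on the risk.** For a finite union of rectangles, $\alpha_0$ and $\beta_0$ in (4) can be taken to be step functions. Fix $f=f_k$ supported in $[0,U]$, and let the squares $Q_c$ be as above. Measuring $(x,y)$ from $c$, put

$$e_c=\frac{q_c}{4}\operatorname{sgn}(xy)\,f\Big(\frac{4M}{|q_c|}\min(|x|,\delta)\min(|y|,\delta)\Big). \tag{14}$$

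Let $g$ be the right side of (4) minus $\sum_ce_c$.

By (10), the function $\frac14q_c\operatorname{sgn}(xy)-e_c$ is the oriented double integral, starting from $c$, of a function that is bounded by $M$ and supported in $Q_c$. The squares are disjoint, and so $g\in\mathcal G_M$. Both $\sup|g|$ and the variation of $g$ along any horizontal or vertical line are bounded independently of $M$. Hence $g\in(M/B)\mathcal M(B,V)$ for large $M$.

Outside $Q_c$, the function $e_c$ is bounded and supported on a set of area $O(1/M)$. Inside, for large $M$,

$$\int_{Q_c}e_c^2=\frac{|q_c|^3}{16M}\int_0^Uf(u)^2\log\frac{4M\delta^2}{|q_c|u}\,du. \tag{15}$$

Given any $D>\kappa N(\mathcal A)/16$, Lemma 8 and the triangle inequality therefore let us choose $f$ and $\delta$ so that $\rho(g)\le D\log M/M$ for large $M$. Now take

$$t_n=\Big(\frac{Dn\log n}{6B\sigma^2}\Big)^{1/3},\qquad M=Bt_n.$$

Then $t_n^2+n\rho(g)/\sigma^2\le(3+o(1))t_n^2$, and Lemma 7(b) completes the proof. ∎

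### 5.3 Proof of Theorem 2

The case $N(\mathcal A)<\infty$ was settled by (13). For the remaining case we need a bound that makes no assumption on the structure of $\mathcal A$.

**Lemma 10.** *There is an absolute constant $c_0>0$ with the following property. If $w$ is not almost everywhere additive on an open rectangle $O\subset Q$, then for all large $M$ and all $g\in\mathcal G_M$,*

$$\big|\{z\in O:|w(z)-g(z)|\ge1/8\}\big|\ge c_0\,\frac{\log M}{M}.$$

This lemma implies the theorem. If $\mathcal C$ is infinite, then for every $J$ there are $J$ disjoint rectangles to which it applies. Thus (11) holds with $T=1$ and $D=Jc_0\min p/64$. As $J$ is arbitrary, (13) and Lemma 7(a) give $R_n=o_p((n\log n)^{-2/3})$.

*Proof of Lemma 10.* Call the set in question $E$. Suppose that a rectangle $R\subset O$ has area at most $1/(2M)$ and no vertex in $E$. Then $|\Delta_Rw|<4/8+1/2=1$, and so the integer $\Delta_Rw$ is zero.

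Rescale $O$ to the unit square and put $A=1/(2M|O|)$. The only property of $E$ that we use is

$$|R|\le A\ \text{ and no vertex of }R\text{ lies in }E\quad\Longrightarrow\quad\Delta_Rw=0. \tag{16}$$

It suffices to prove that $|E|\ge c_1A\log(1/A)$ for small $A$, with $c_1$ absolute. We may assume that $|E|\le A\log(1/A)$.

Consider the shapes $s_1=289^{-j}$, $s_2=A/(2s_1)$, for the integers $j$ with $A^{3/4}\le s_1\le A^{1/4}$. Both sides are then at most $A^{1/4}$. Steps 1–3 show that, for each shape, $E$ fills at least $1/144$ of some box

$$P_z=z+[0,s_1]\times[0,s_2],\qquad z\in[0,1-s_1]\times[0,1-s_2].$$

*Step 1: local statistics.* Let $\bar w(z)$ be the mean of $w$ on $P_z$. Draw $\xi_1,\xi_2,\xi_3$ from the horizontal side of $P_z$ and $\zeta_1,\zeta_2,\zeta_3$ from its vertical side, independently and uniformly. Define

$$d_1(z)=\mathbb P[w(\xi_1,\zeta_1)\ne w(\xi_2,\zeta_1)],\qquad d_2(z)=\mathbb P[w(\xi_3,\zeta_2)\ne w(\xi_3,\zeta_3)].$$

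The functions $\bar w,d_1,d_2$ are continuous, because the sampling law is continuous in $z$ in total variation. They satisfy

$$d_1+d_2\ge2\bar w(1-\bar w),\qquad d_1,d_2\le2\min(\bar w,1-\bar w),\qquad d_1d_2\le\frac{9|E\cap P_z|}{|P_z|}. \tag{17}$$

The first inequality follows by moving between two independent points one coordinate at a time. The second is a union bound.

For the third, note that the events defining $d_1$ and $d_2$ are independent. If none of the nine points $(\xi_i,\zeta_l)$ lies in $E$, then $w$ is additive on this grid by (16). A binary additive function depends on at most one coordinate, so the two events cannot then both occur.

*Step 2: choice of a contour.* Call $y$ *clean* if

$$|E\cap([0,1]\times[y,y+s_2])|\le s_1s_2/48.$$

Define clean values of $x$ in the same way, using vertical strips of width $s_1$. By Markov's inequality, the values of either coordinate that are not clean have measure at most

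$$48|E|/\min(s_1,s_2)=O(A^{1/4}\log(1/A)).$$

We claim that

$$|d_2(x,y)-d_2(x',y)|\le1/8\quad\text{for clean }y\text{ and all }x,x'. \tag{18}$$

To see this, draw $\zeta,\zeta'$ uniformly from $[y,y+s_2]$. Draw one uniform abscissa from each of the $1/s_1$ intervals of length $s_1$ that tile $[0,1]$. Draw one more from each of $[x,x+s_1]$ and $[x',x'+s_1]$, all draws being independent. Pair every abscissa with $\zeta$ and with $\zeta'$. The expected number of these points in $E$ is at most $2\cdot3/48=1/8$.

Consecutive abscissae are at most $2s_1$ apart, and $2s_1s_2=A$. If no point lies in $E$, then (16) shows that $w(\cdot,\zeta)-w(\cdot,\zeta')$ takes the same value at all of the abscissae. This proves (18). The same argument applies to $d_1$ along clean values of $x$.

Call $z$ *pure* if $|\bar w(z)-w(z)|\le1/32$. By continuity of translation in $L_1$, the measure of the points that are not pure tends to zero with $A$, uniformly over our shapes.

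Since $w$ is not almost everywhere additive, Fubini's theorem shows that the rectangles with $\Delta_Rw\ne0$ form a set of positive four-dimensional measure. This set does not depend on $A$. For small $A$, we can therefore find such a rectangle $R$, inside the domain of $\bar w$, whose vertices are pure and whose sides lie at clean coordinates.

At the vertices of $R$, (17) gives $d_1,d_2\le1/16$. By (18), $d_2<1/4$ on the horizontal sides, and $d_1<1/4$ on the vertical sides.

*Step 3: a winding number.* Consider the continuous map

$$\Phi=(\bar w-\tfrac12)+\mathrm i\,(d_1-d_2):\ R\to\mathbb C.$$

Wherever $\bar w=1/2$, we have $d_1+d_2\ge1/2$. Hence $\Phi$ avoids the ray $\mathrm i(-\infty,0]$ on the horizontal sides, and avoids $\mathrm i[0,\infty)$ on the vertical sides.

Use the branch of the argument with values in $(-\pi/2,3\pi/2)$ on horizontal sides, and the branch with values in $(-3\pi/2,\pi/2)$ on vertical sides. The first branch minus the second is $0$ in the right half-plane and $2\pi$ in the left half-plane. At a pure vertex, this difference is therefore $2\pi(1-w)$. Adding the changes of argument along the four sides, counterclockwise, gives

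$$-\Delta_R\{2\pi(1-w)\}=2\pi\,\Delta_Rw\ne0.$$

Thus $\Phi$ has a zero $z\in R$. At this point $\bar w=1/2$ and $d_1=d_2\ge1/4$. The last inequality in (17) gives $|E\cap P_z|\ge|P_z|/144$.

*Step 4: summing over shapes.* Let $P^{(j)}$ be the box found for shape $j$. Each has area $A/2$, and wherever the boxes are located,

$$|P^{(j)}\cap P^{(l)}|\le289^{-|j-l|}A/2.$$

The part of $E\cap P^{(j)}$ outside all earlier boxes thus has area at least $(1/144-1/288)A/2$. There are at least $\log(1/A)/(2\log289)-1$ shapes, which proves the claim. ∎

### 5.4 Proof of Theorem 3

We show that the approximation error is asymptotically $\kappa_1L/\sqrt M$ over $\mathcal H(M)$, and $\kappa_1L_\times/\sqrt M$ over $(M/B)\mathcal M(B,V)$. More precisely, up to a factor arbitrarily close to one, these values bound $\rho$ from above for some uniformly bounded $g$. They also bound $\rho_T$ from below for all $g$, once $T$ is large. The theorem then follows from Lemma 7 and the identity

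$$\min_{t>0}\Big\{t^2+\frac{n\kappa_1L}{\sigma^2\sqrt{Bt}}\Big\}=\frac1{\bar r_n(L)}.$$

Bounded values of $t$ play no role, since for them $n\rho_T(g)\gtrsim n$.

**Construction.** Mollify the minimizer in (6) to obtain a smooth, nearly optimal $G$ that equals the indicator outside a bounded interval. For a smooth positive function $\omega$, let $g=G(\sqrt M\psi/\omega)$. Its derivatives vanish outside a layer on which $|\psi|=O(M^{-1/2})$. On that layer,

$$\nabla^2g=M\,G''\,\frac{\nabla\psi\nabla\psi^\top}{\omega^2}+O(\sqrt M).$$

If $\omega>|\nabla\psi|$ on $Q$, then $g\in\mathcal H(M)$ for large $M$. If $\omega>|\psi_x\psi_y|^{1/2}$ on $Q$, then $g\in(M/B)\mathcal M(B,V)$ for large $M$, because its main effects have variation $O(\sqrt M)$. By the coarea formula,

$$\sqrt M\,\rho(g)\to\int_{\mathbb R}(\mathbf 1\{v\ge0\}-G)^2\,dv\ \int_\Gamma\frac{p\,\omega}{|\nabla\psi|}\,ds.$$

Choosing $\omega$ close to the respective lower limit gives both upper bounds.

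**Lower bound for $\mathcal H(M)$.** Let $\Gamma'$ be a finite union of compact subarcs of $\Gamma$ in the interior of $Q$. For large $M$, the normal segments of half-length $T/\sqrt M$ through $\Gamma'$ are disjoint, and the associated coordinates have Jacobian $1+o(1)$. Restricting $g$ to these segments gives

$$\sqrt M\rho_T(g)\ge(1-o(1))\int_{\Gamma'}p\,ds\ \inf_{|G''|\le1}\int_{-T}^T\min\{(\mathbf 1\{v\ge0\}-G)^2,T^2\}\,dv. \tag{19}$$

The infimum tends to $\kappa_1$ as $T\to\infty$. Indeed, near-minimizers are bounded at some point of $[-2,-1]$ and at some point of $[1,2]$. They are thus locally precompact, and Fatou's lemma applies. Letting $\Gamma'$ exhaust $\Gamma$ gives the claim.

**Lower bound for $\mathcal G_M$.** Restriction to lines is no longer useful, so we argue by duality. For $\phi\in C_c^\infty(\mathbb R)$, let

$$\Lambda(\phi)=2\int_0^\infty\phi''-2\|\phi\|_1-\|\phi''\|_2^2,\qquad\Lambda^*=\sup_\phi\Lambda(\phi).$$

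We claim that $\Lambda^*\ge\kappa_1$. If $\Lambda^*$ is finite, then optimizing over multiples of $\phi$ gives

$$\int_0^\infty\phi''\le\|\phi\|_1+\sqrt{\Lambda^*}\,\|\phi''\|_2.$$

By the Hahn–Banach theorem on $L_1\oplus L_2$, there are functions $k$ and $r$ with $|k|\le1$ and $\|r\|_2^2\le\Lambda^*$ such that $\int_0^\infty\phi''=\int k\phi+\int r\phi''$ for all $\phi$. Then $G=\mathbf 1\{v\ge0\}-r$ satisfies $G''=k$, and so $\kappa_1\le\Lambda^*$.

Fix $\phi$ with $\Lambda(\phi)$ nearly as large as $\kappa_1$. Fix also a smooth $\chi$ with $0\le\chi\le p$, compactly supported in the part of the interior of $Q$ where $\psi_x\psi_y\ne0$. Put

$$v=\frac{\sqrt M\,\psi}{|\psi_x\psi_y|^{1/2}},\qquad\varphi=\frac{\operatorname{sgn}(\psi_x\psi_y)}{M}\,\chi\,\phi(v),\qquad\gamma=\partial_x\partial_y\varphi.$$

Then $\gamma=\chi\phi''(v)+O(M^{-1/2})$, and both terms are supported on a layer of area $O(M^{-1/2})$.

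Let $e=w-g$, and let $e_T$ be $e$ clipped to $[-T,T]$, where $T\ge1$. We use two inequalities:

$$p\,e_T^2\ge\chi\,\{2\phi''(v)e_T-\phi''(v)^2\},\qquad\Big|\int\gamma g\Big|=\Big|\int\varphi\,\theta\Big|\le\int\chi\,|\phi(v)|.$$

Together with the coarea formula, they give, for fixed $T$ and uniformly in $g\in\mathcal G_M$,

$$\rho_T(g)+2\Big|\int\gamma\,(e-e_T)\Big|\ge M^{-1/2}\Big\{\Lambda(\phi)\int_\Gamma\chi\,|\nu_1\nu_2|^{1/2}ds-o(1)\Big\}. \tag{20}$$

It remains to control the effect of clipping. Use a smooth partition of unity to write $\varphi=\sum_P\varphi_P$, where the $P$ are squares of side $2M^{-1/2}$ with bounded overlap. Derivatives of $\varphi$ of order $j\le2$ are $O(M^{j/2-1})$, and so the functions $\gamma_P=\partial_x\partial_y\varphi_P$ are bounded uniformly in $M$.

Each $\gamma_P$ integrates to zero along every horizontal and vertical line. Hence, for $F=e-e_T$,

$$\int\gamma_PF=\frac1{|P|}\int_P\!\int_P\gamma_P(z)\,\{F(x,y)-F(x,y')-F(x',y)+F(x',y')\}\,dz\,dz'.$$

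The expression in braces vanishes unless $|e|>T$ at one of the four points. It is always at most $6+4T$ in absolute value, because $|\Delta_Re|\le2+M|P|=6$ for $R\subset P$. Summing over $P$ yields

$$\Big|\int\gamma\,(e-e_T)\Big|\le CT\,|\{|e|>T\}|\le C'\rho_T(g)/T,$$

where $C'$ does not depend on $M$, $T$ or $g$. Insert this in (20). Choosing $\chi$ so that the integral over $\Gamma$ is close to $L_\times$, and then taking $T$ large, completes the proof. ∎

### 5.5 Proof of Theorem 4

Applying (19) to a piece of one edge of the region, and using Lemma 9, we find a fixed $T$ such that every $g\in t\mathcal H_n$ satisfies

$$\rho_T(g)\gtrsim\min(1,t^{-1/2}),\qquad\rho_T(g)\gtrsim\frac{\log(2+b_nt)}{2+b_nt}. \tag{21}$$

Small values of $t$ and $b_nt$ are covered because the classes are nested.

Suppose first that $nb_n^2\le1$, so that the expression in the theorem is of order $1/n$. For $t\le\sqrt n$, (21) gives $\rho_T(g)\gtrsim1$. Thus $t^2+n\rho_T(g)\gtrsim n$ for all $t$. The choice $g=0$, $t=\sqrt n$ gives a matching upper bound.

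Now suppose that $nb_n^2>1$, and put

$$u_n=\{n\log(2+nb_n^2)/b_n\}^{1/3}.$$

Then $u_n^2\lesssim n$, $b_nu_n>1$ and $\log(2+b_nu_n)\asymp\log(2+nb_n^2)$. Consequently,

$$\frac{n\log(2+b_nu_n)}{b_nu_n}\asymp u_n^2. \tag{22}$$

The first bound in (21) gives $t^2+n\rho_T(g)\gtrsim n^{4/5}$. If $t\le u_n$, then $g\in u_n\mathcal H_n$, and the second bound together with (22) gives $n\rho_T(g)\gtrsim u_n^2$. Hence, for all $t$,

$$t^2+n\rho_T(g)\gtrsim\max(n^{4/5},u_n^2).$$

For the converse, let $t=\max(n^{2/5},u_n)$ and $M=b_nt$. Define $w-e_c$ on the whole plane by (14), with $\delta=\infty$. Let $g$ be its convolution with a smooth probability kernel of radius $\epsilon=Ct^{-1/2}$.

Convolution preserves the bound $M$ on the mixed derivative. Since $w-e_c$ is bounded, it also gives $\|\nabla^2g\|=O(\epsilon^{-2})$. Thus $g\in t\mathcal H_n$ if $C$ is large enough. Smoothing $w$ costs $O(\epsilon)$ in squared norm, and smoothing $e_c$ does not increase its norm beyond that on a slightly larger square. Therefore

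$$\rho(g)\lesssim t^{-1/2}+\frac{\log(2+M)}{M}.$$

The last term decreases in $M$, so (22) gives $t^2+n\rho(g)\lesssim\max(n^{4/5},u_n^2)$. Lemma 7 now yields the stated order.

Finally, this order is $o(n^{-4/5})$ exactly when $b_n/\log(2+nb_n^2)=o(n^{-1/5})$. This is automatic when $b_n\le n^{-1/4}$. Otherwise, the logarithm is of order $\log n$. The condition is therefore equivalent to $b_n=o(n^{-1/5}\log n)$. ∎

### 5.6 Proofs of Propositions 5 and 6

*Proposition 5.* The proof of Lemma 7(b) applies with $S_n$ and $\rho$ restricted to the window. Use the function (14), with $M\asymp(n\log n)^{1/3}$. The window lies in $c+[-s_1,s_1]\times[-s_2,s_2]$ for some $s_1,s_2$ with $s_1s_2\le n^{-a}$. On restricting (15) to the window, the logarithm there is thus replaced by at most $\log(4Mn^{-a}/u)$. Moreover,

$$\log(Mn^{-a})=(1-3a+o(1))\log M.$$

The contribution from outside $Q_c$ is still $O(1/M)$. The lower bound of Theorem 1 therefore holds with $(1-3a)p(c)$ in place of $N(\mathcal A)$. ∎

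*Proposition 6.* We replace the probabilistic comparisons in Lemma 7 by deterministic ones. Let $\tilde g$ and $\tilde w$ be the piecewise bilinear interpolants of $g$ and $w$ on the grid. If $g\in\mathcal G_M$, then $\tilde g\in\mathcal G_M$. Jensen's inequality gives $\|\tilde w-\tilde g\|_2^2\le S_n(g)/m^2$, and we also have $\|w-\tilde w\|_2^2=O(1/m)$. Hence, for any fixed $\eta>0$,

$$S_n(g)\ge(1-\eta)\,m^2\rho(\tilde g)-O(m).$$

Conversely, the function $(\sum_ce_c)^2$ from (14) has uniformly bounded variation along horizontal and vertical lines. Identity (4) can fail only at $O(m)$ grid points. The corresponding $g$ thus satisfies $S_n(g)=n\rho(g)+O(m)$.

Since $m=o(n^{2/3})$, these errors are negligible. The first claim now follows from (8) and the argument of Section 5.2.

The weights (7) are odd in each coordinate. Up to the sign $q_c$, the estimator is therefore a convex combination of the contrasts $\Delta_RY$ over the rectangles $R=c+[-x,x]\times[-y,y]$, with weights proportional to $K(x,y)=(1-xy/h)_+$. These contrasts are independent. Each has variance $4\sigma^2$ and bias at most $4Bxy$.

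Over $[0,1/2]^2$, the integrals of $K$, $K^2$ and $Kxy/h$ are asymptotic to $h\log(1/h)$ times $1/2$, $1/3$ and $1/6$, respectively. The Riemann sums differ from them by $O(1/m)=o(h)$. As $\log(1/h)\sim\frac13\log n$, the worst-case risk is at most

$$(1+o(1))\Big\{\frac{16B^2h^2}{9}+\frac{16\sigma^2}{nh\log n}\Big\}=(1+o(1))\,(3\kappa)^{2/3}\,r_n(1).$$

By Lemma 8, $(3\kappa)^{2/3}<1.006$. ∎
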